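# Generic Identification of Linear DSGE Models with Independent but Otherwise Unrestricted Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can data separate the internal propagation of a dynamic stochastic general equilibrium (DSGE) model from the persistence and anticipation of its shocks? I study determinate linear rational expectations systems with one lead, one lag, $n$ variables, all observed, and one shock per equation. The shocks, together with the agents' information about them, are stationary and mutually independent. Their serial dependence and anticipation are unrestricted. The autocovariances that such a system can generate are characterized by $n(n-1)^2/2$ symmetry equations and $n$ positivity conditions. For almost all coefficient matrices and generic true shock processes with summable autocovariances, these conditions identify the system globally, up to the order and scale of its equations, if and only if $n\ge 8$. No exclusion restriction or external instrument is used. Given the coefficients, each shock's contribution to the spectrum is point identified, and the agents' forecast error variances have sharp bounds.

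JEL CLASSIFICATION: C14, C32, E32

KEY WORDS: DSGE Models, Identification, News Shocks, Rational Expectations

## 1 Introduction

A DSGE model has three ways to explain the dynamics of the data: frictions that propagate disturbances, disturbances that are themselves persistent, and news about future disturbances. The distinction matters for policy, because only the first is a property of the model's equations.

Herbst and Schorfheide (2013) developed a sequential Monte Carlo sampler in order to explore DSGE posteriors under less informative priors, and found this distinction to be fragile. In the model of Smets and Wouters (2007), a diffuse prior produces two modes of almost equal height. One attributes wage persistence to nominal rigidity, the other to the markup shock. In the model of Schmitt-Grohé and Uribe (2012), a small change in one prior moves the news share of the variance of hours from about 70% to about 30%.

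Both exercises retain a much stronger prior belief: the shocks follow low-order ARMA processes, and news arrives at specified horizons or not at all. Sims (1980) objected to identification based on assumptions of this kind. This paper asks what can be learned when they are removed and only the mutual independence of the shocks is kept.

There are three results. They concern determinate linear systems in $n$ observed variables, with one lead, one lag and one shock per equation.

First, I find all restrictions that a system places on autocovariances. They can be checked without specifying any shock process, and they deliver each shock's contribution to the spectrum.

Second, and this is the main result, eight variables suffice for global identification, for almost all coefficient matrices and generic true shocks. The true system is then distinguished from every other determinate system of the same form, whatever independent shocks and information are attached to the rival. The threshold is exact. With seven variables and summable autocovariances, the identified set is generically a 14-dimensional manifold near the truth.

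Third, I obtain sharp bounds on how much agents foresee, given the coefficients.

Several lines of work are related. Iskrev (2010) and Komunjer and Ng (2011) study local identification of DSGE models. Qu and Tkachenko (2017), Al-Sadoon and Zwiernik (2019), and Kocięcki and Kolasa (2023) study global identification. All of them parameterize the shock processes. The confounding of adjustment costs with shock persistence appears in Sargent (1978). Hatanaka (1975) allows unrestricted serial correlation but uses exclusion restrictions, and Barnichon and Mesters (2020) use external instruments. Hua and Tugnait (2000) identify linear filters driven by uncorrelated sources with unknown spectra, but their systems contain no expectations.

On the information side, Chahrour and Jurado (2018) establish equivalences between information structures, and Chahrour and Ulbricht (2023) derive predictions that are robust to the information structure. Plagborg-Møller and Wolf (2022) bound variance decompositions with an instrument. I know of no earlier global identification theorem for expectational systems that leaves the coefficients, the shock dynamics and anticipation all unrestricted.

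Section 2 describes the models and Section 3 the moment conditions. Section 4 states the theorems, Section 5 applies them, and Section 6 concludes. Proofs are in the Appendix.

## 2 Linear Rational Expectations Models

The observed vector $y_t\in\mathbb R^n$ satisfies

$$\Gamma_{-1}E_ty_{t+1}+\Gamma_0y_t+\Gamma_1y_{t-1}=u_t.\tag{1}$$

Write $\Gamma(z)=\Gamma_{-1}z^{-1}+\Gamma_0+\Gamma_1z$. Let $L$ be the lag operator and $e_i$ the $i$-th unit vector.

**Assumption 1** *There is a factorization*

$$\Gamma(z)=(I-\Phi z^{-1})D(z),\qquad D(z)=D_0(I-Pz),$$

*where $D_0$ is invertible and all eigenvalues of $\Phi$ and $P$ have modulus below one.*

This is the Wiener–Hopf form of the usual determinacy condition (Onatski, 2006). I call $\gamma=(\Phi,D_0,P)$ a *structure*. Two structures are *equivalent* if their equations differ only in order and scale. Normalizing the rows of $D_0$ to unit length leaves a parameter space $\mathcal G$ of dimension

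$$d=3n^2-n.$$

**Assumption 2** *There are mutually independent, strictly stationary signal processes $s^1,\dots,s^n$, each of finite or countable dimension. The shock $u_{it}$ is a coordinate of $s^i_t$, with mean zero and finite variance. The expectation $E_t$ conditions on all signals up to date $t$.*

Thus each shock may have any serial dependence, and agents may receive exact or noisy news about it at any horizon. The stationary solution of (1) is $y_t=D(L)^{-1}x_t$, where

$$x_t=\sum_{i=1}^n x^i_t,\qquad x^i_t=\sum_{h\ge0}\Phi^he_i\,E_tu_{i,t+h}.\tag{2}$$

The econometrician knows the autocovariances $K=(K_h)_{h\ge0}$, $K_h=E[y_{t+h}y_t']$. A structure *rationalizes* $K$ if it generates $K$ for some shocks and signals satisfying Assumption 2. The *identified set* consists of all such structures in $\mathcal G$. Every rationalization constructed below is Gaussian, so for Gaussian data it reproduces the entire distribution.

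## 3 Moment Conditions for DSGE Models

### 3.1 Realized Present Values

For any candidate structure, define from the data

$$x_t=D(L)y_t,\qquad \zeta_t=x_t-\Phi x_{t+1},\qquad \xi^i_t=\sum_{h\ge0}\Phi^he_i\,\zeta_{i,t+h}.\tag{3}$$

The vector $\zeta_t$ is the left side of (1) with the expectation replaced by its realization. The vector $\xi^i_t$ is the realized present value of the $i$-th residual. Telescoping gives $\sum_i\xi^i_t=x_t$.

**Algorithm 1 (Symmetry Criterion)** *Given $\gamma$ and $K$:*

1. *Compute $b_h=E[\zeta_{t+h}x_t']$ for $h\ge0$. This involves only $K_{h-1},\dots,K_{h+2}$, with $K_{-1}=K_1'$.*
2. *For $i=1,\dots,n$ and $h\ge0$, compute*
$$K^i_h=E[\xi^i_{t+h}x_t']=\sum_{r\ge0}\Phi^re_ie_i'\,b_{h+r}.\tag{4}$$
3. *Return $S(\gamma,K)=\sum_i\|K^i_0-(K^i_0)'\|^2$.*

Since $\sum_iK^i_0=E[x_tx_t']$ is always symmetric, the condition $S=0$ consists of

$$c=(n-1)\binom n2=\frac{n(n-1)^2}{2}$$

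scalar equations. I call them the *symmetry equations*.

### 3.2 Further Discussion

Replacing expected present values by realized ones, to avoid specifying information, is an old device (Shiller, 1981). Cochrane (1992) decomposes the variance of a scalar price-dividend ratio into its covariances with realized present values, and (4) is a matrix version of that decomposition.

The additional observation here is that under independence each term is itself a covariance matrix, and so must be symmetric. This says nothing in the scalar case. In a system, the number of restrictions grows like $n^3$ while the number of coefficients grows like $n^2$.

## 4 Theoretical Properties

The first theorem shows that symmetry and positivity exhaust the second-moment content of the model. It requires no genericity.

**Theorem 1 (Complete Restrictions)** *Let $K$ be an autocovariance sequence and let $\gamma$ satisfy Assumption 1. Then $\gamma$ rationalizes $K$ if and only if, for every $i$:*

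*(i) $K^i_0$ is symmetric;*

*(ii) the sequence $K^i_h$, extended by $K^i_{-h}=(K^i_h)'$, is positive semidefinite.*

*In every rationalization, $K^i$ is the autocovariance sequence of $x^i$. Hence $\gamma$ and $K$ determine the contribution of each shock to the spectrum of $y$.*

Identification cannot hold for every shock process: if all shocks vanish, nothing is learned. To define generic shocks, start from any *baseline* satisfying Assumption 2 and add to shock $i$ the component

$$\sum_{h=0}^H\epsilon^i_{h,t-h},\qquad (\epsilon^i_{0,t},\dots,\epsilon^i_{H,t})'\overset{iid}{\sim}\text{Normal}(0,N^i).\tag{5}$$

These innovation vectors are observed at date $t$. They are independent across $i$ and of the baseline. The positive definite matrices $N=(N^1,\dots,N^n)$ may be arbitrarily small. Only the true shocks are given this form. Rival explanations range over everything allowed by Assumption 2.

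Call a structure *cyclic* if $e_i,\Phi e_i,\dots,\Phi^{n-1}e_i$ span $\mathbb R^n$ for every $i$. Almost every structure is cyclic.

**Theorem 2 (Identification Threshold)** *For every $n$ there are an integer $H_0$ and a Lebesgue-null subset of $\mathcal G$ such that the following holds for every $\gamma$ outside that subset, every baseline, every $H\ge H_0$, and Lebesgue-almost every $N$. Let $K$ be the resulting autocovariance sequence.*

*(i) If $n\ge8$, every structure that rationalizes $K$ is equivalent to $\gamma$. So is every cyclic structure that solves the symmetry equations, and the Jacobian of these equations at $\gamma$ has rank $d$.*

*(ii) If $n\le7$ and $K$ is absolutely summable, the identified set is, near $\gamma$, a smooth manifold of dimension $d-c>0$.*

**Table 1: Generic Local Dimension of the Identified Set**

| Variables $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
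|---|---|---|---|---|---|---|---|---|---|
| Coefficients $d$ | 2 | 10 | 24 | 44 | 70 | 102 | 140 | 184 | 234 |
| Equations $c$ | 0 | 1 | 6 | 18 | 40 | 75 | 126 | 196 | 288 |
| Dimension | 2 | 9 | 18 | 26 | 30 | 27 | 14 | 0 | 0 |

Counting equations suggests the threshold but proves neither local nor global uniqueness. In the eigenbasis of $\Phi$, the equations split into groups indexed by the edges of a complete graph. The rank calculation assigns groups of coefficients to distinct edges, and the assignment uses all 28 edges when $n=8$. For global uniqueness, I show that two structures explaining the same generic data must share their overidentifying restrictions. The poles and residues of those restrictions then reveal the equations.

**Corollary 1** *In the setting of Theorem 2(i), suppose that $y$ is ergodic. Let $\hat K$ be the sample autocovariances, computed with divisor $T$ and set to zero at lags $h\ge T$. Any minimizer of $S(\cdot,\hat K)$ over a fixed compact set of cyclic structures containing $\gamma$ converges almost surely to the equivalence class of $\gamma$.*

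The last theorem concerns anticipation. Fix a vector $a$ and a horizon $h\ge1$, and let

$$\mathcal V=E\big[(a'y_{t+h}-E_ta'y_{t+h})^2\big]$$

be the agents' forecast error variance. Put $y^i=D(L)^{-1}x^i$, and let $\eta^i_{t+1}$ be $x^i_t-\Phi x^i_{t+1}$ with its $i$-th coordinate deleted. With $\Pi$ denoting linear projection, define

$$\underline{\mathcal V}=\sum_i\operatorname{Var}\Pi\big(a'y^i_{t+h}\mid\eta^i_{t+1},\dots,\eta^i_{t+h}\big),$$

$$\overline{\mathcal V}=\sum_i\operatorname{Var}\Big(a'y^i_{t+h}-\Pi\big(a'y^i_{t+h}\mid x^i_t,x^i_{t-1},\dots\big)\Big).$$

By Theorem 1, both numbers are functions of $\gamma$ and $K$.

**Theorem 3 (Sharp Bounds on Foresight)** *Suppose that $\gamma$ rationalizes $K$. As the shocks and signals range over all rationalizations, $\mathcal V$ takes exactly the values in $[\underline{\mathcal V},\overline{\mathcal V}]$.*

## 5 Applications

### 5.1 Endogenous versus Exogenous Persistence

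For a single equation, $\xi^1=x$ and the conditions of Theorem 1 always hold. Any degree of forward-looking behavior and any degree of inertia explain the data equally well. The same is true for every $n$ if the shocks may be arbitrarily correlated, since one can define $u_t=E_t\zeta_t$.

The identification in Theorem 2 therefore comes from independence across equations. A misspecified equation leaves traces of the other shocks in its residual. With at most seven variables, some misspecifications can be absorbed by changing the shocks and the news. With eight or more, generically none can.

### 5.2 Models with Economic Restrictions

Suppose that theory supplies a smooth map $\theta\mapsto\gamma(\theta)$. Its image is typically a null set, so Theorem 2 does not apply automatically. Theorem 1 does. In particular, $\theta$ is locally identified, with no specification of the shocks, whenever the Jacobian of the symmetry equations with respect to $\theta$ has full column rank.

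Suppose also that $K$ is summable and that every $x^i$ has a positive definite spectral density. The positivity conditions are then slack near the truth, as shown in Section A.6. The rank condition is in that case also necessary wherever the rank is locally constant. Under these conditions a three-equation model supports at most six parameters, and a seven-equation model at most 126.

The two models estimated by Herbst and Schorfheide (2013) have unobserved endogenous variables and economic restrictions. I make no identification claim about them.

### 5.3 News Shocks

Theorems 1 and 3 separate two questions. Given the structure, the share of the variance of hours due to a given shock, anticipated or not, is point identified. The share that agents foresee $h$ periods ahead, $1-\mathcal V/\operatorname{Var}(a'y_t)$, is identified only up to an interval. For Gaussian data, any narrower conclusion about it rests on assumptions or priors about information.

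The absence of news is nevertheless refutable. If a shock is Gaussian and agents observe only its history, the spectral density of $x^i$ has rank at most one. That density is determined by (4).

## 6 Conclusion

For generic coefficients and shocks, a fully observed, determinate system with one lead, one lag and at least eight variables needs no parametric assumption on persistence or news to identify its propagation mechanism. Independence of the shocks suffices, and the resulting moment conditions give a consistent estimator. How informative they are in samples of realistic length is not addressed here. Nor is the extension to unobserved endogenous variables.

## References

AL-SADOON, M. M., AND P. ZWIERNIK (2019): "The Identification Problem for Linear Rational Expectations Models," arXiv:1908.09617.

BARNICHON, R., AND G. MESTERS (2020): "Identifying Modern Macro Equations with Old Shocks," *Quarterly Journal of Economics*, 135.

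BOCHNAK, J., M. COSTE, AND M.-F. ROY (1998): *Real Algebraic Geometry*. Springer.

CHAHROUR, R., AND K. JURADO (2018): "News or Noise? The Missing Link," *American Economic Review*, 108.

CHAHROUR, R., AND R. ULBRICHT (2023): "Robust Predictions for DSGE Models with Incomplete Information," *American Economic Journal: Macroeconomics*, 15.

CHIANTINI, L., AND C. CILIBERTO (2002): "Weakly Defective Varieties," *Transactions of the American Mathematical Society*, 354.

COCHRANE, J. H. (1992): "Explaining the Variance of Price-Dividend Ratios," *Review of Financial Studies*, 5.

HATANAKA, M. (1975): "On the Global Identification of the Dynamic Simultaneous Equations Model with Stationary Disturbances," *International Economic Review*, 16.

HERBST, E., AND F. SCHORFHEIDE (2013): "Sequential Monte Carlo Sampling for DSGE Models," working paper, Federal Reserve Board.

HUA, Y., AND J. K. TUGNAIT (2000): "Blind Identifiability of FIR-MIMO Systems with Colored Input Using Second Order Statistics," *IEEE Signal Processing Letters*, 7.

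ISKREV, N. (2010): "Local Identification in DSGE Models," *Journal of Monetary Economics*, 57.

KOCIĘCKI, A., AND M. KOLASA (2023): "A Solution to the Global Identification Problem in DSGE Models," *Journal of Econometrics*, 236.

KOMUNJER, I., AND S. NG (2011): "Dynamic Identification of Dynamic Stochastic General Equilibrium Models," *Econometrica*, 79.

ONATSKI, A. (2006): "Winding Number Criterion for Existence and Uniqueness of Equilibrium in Linear Rational Expectations Models," *Journal of Economic Dynamics and Control*, 30.

PLAGBORG-MØLLER, M., AND C. K. WOLF (2022): "Instrumental Variable Identification of Dynamic Variance Decompositions," *Journal of Political Economy*, 130.

QU, Z., AND D. TKACHENKO (2017): "Global Identification in DSGE Models Allowing for Indeterminacy," *Review of Economic Studies*, 84.

SARGENT, T. J. (1978): "Estimation of Dynamic Labor Demand Schedules under Rational Expectations," *Journal of Political Economy*, 86.

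SCHMITT-GROHÉ, S., AND M. URIBE (2012): "What's News in Business Cycles," *Econometrica*, 80.

SHILLER, R. J. (1981): "Do Stock Prices Move Too Much to Be Justified by Subsequent Changes in Dividends?," *American Economic Review*, 71.

SIMS, C. A. (1980): "Macroeconomics and Reality," *Econometrica*, 48.

SMETS, F., AND R. WOUTERS (2007): "Shocks and Frictions in US Business Cycles: A Bayesian DSGE Approach," *American Economic Review*, 97.

## Appendix: Proofs

A prime denotes transposition without conjugation, $\circ$ the entrywise product, and $\langle A,B\rangle=\operatorname{tr}A'B$.

The factorization in Assumption 1 is unique. Indeed, two factorizations would give

$$(I-\tilde\Phi/z)^{-1}(I-\Phi/z)=\tilde D(z)D(z)^{-1}.$$

The left side is $I$ plus negative powers of $z$, and the right side has no negative powers, so both equal $I$. The same argument shows that $(\Phi,D_0,P)\mapsto\Gamma$ has an injective derivative. Tangent vectors to $\mathcal G$ can therefore be identified with arbitrary perturbations $\delta\Gamma$, modulo rescalings of rows.

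### A.1 Proof of Theorem 1

*Necessity.* Equation (1) says that $E_t\zeta_t=u_t$. By iterated expectations, $E_t\xi^i_t=x^i_t$. The process $x^i$ depends only on $s^i$, so $x^1,\dots,x^n$ are independent. For $h\ge0$, $x_t$ is known at $t+h$, and therefore

$$K^i_h=E[x^i_{t+h}x_t']=E[x^i_{t+h}(x^i_t)'].$$

This proves (i), (ii) and the last assertion.

*Sufficiency.* Take independent stationary Gaussian processes $\hat x^i$ with autocovariances $K^i$. By (4),

$$\operatorname{Cov}(\hat x^i_t-\Phi\hat x^i_{t+1},\,\hat x^i_{t-h})=K^i_h-\Phi K^i_{h+1}=e_ie_i'b_h,\qquad h\ge0.$$

Hence the conditional expectation of $\hat x^i_t-\Phi\hat x^i_{t+1}$ given $\hat x^i_t,\hat x^i_{t-1},\dots$ has the form $e_iu_{it}$. Put $s^i_t=(u_{it},\hat x^i_t)$. Then $\hat y=D(L)^{-1}\sum_i\hat x^i$ solves (1). It has autocovariances $K$, because $\sum_iK^i_h=E[x_{t+h}x_t']$. ∎

### A.2 The Moment Functionals

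From now on $K$ may be any bounded sequence with $K_0$ symmetric. All moments in (3)–(4) extend linearly to such sequences. For a tuple $A=(A^1,\dots,A^n)$ of skew-symmetric matrices, put

$$m_A(\gamma,K)=\sum_i\langle A^i,K^i_0\rangle=\sum_iE[(\xi^i_t)'A^ix_t].$$

Adding one skew-symmetric matrix to all the $A^i$ leaves $m_A$ unchanged. I use the following notation.

- $\mathcal A$ is the $c$-dimensional space of tuples modulo this operation.
- $W_\gamma$ is the space of functionals $m_A(\gamma,\cdot)$, and $V_\gamma$ is their common kernel. The symmetry equations say that $K\in V_\gamma$.
- $\mathcal N_H(\gamma)\subset V_\gamma$ is the linear span of the autocovariances generated by $\gamma$ with the shocks (5) alone.
- $\mathcal F$ is the space of sequences with $K_h=0$ for $h>3n+1$.

For $h\ge2$, the coefficient of $K_h$ in $m_A$ is a fixed linear function of $\Phi^{h-2}$. Consider the span of $W_\gamma$, $W_{\tilde\gamma}$ and the first derivatives of the functionals $m_A(\tilde\gamma,\cdot)$ in $\tilde\gamma$. By the Cayley–Hamilton theorem, its coefficient sequences obey one recurrence of order $3n$ from lag 2 onward. An element that vanishes on $\mathcal F$ is thus zero. Consequently:

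> **(F)** For any $K$, some element of $\mathcal F$ agrees with $K$ on this span.

**Lemma A.1** *Let $\gamma$ be cyclic.*

*(i) The map $A\mapsto m_A(\gamma,\cdot)$ is injective on $\mathcal A$.*

*(ii) For each integer $\bar h$ there is an $H_1$, depending only on $n$ and $\bar h$, with the following property. If a functional belongs to some $W_{\tilde\gamma}$ or involves only $K_0,\dots,K_{\bar h}$, and it vanishes on $\mathcal N_{H_1}(\gamma)$, then it belongs to $W_\gamma$.*

*Proof.* Let $C_i=[e_i,\Phi e_i,\Phi^2e_i,\dots]$, which has rank $n$. Let $b^i$ be the matrix with rows $e_i'b_h$, $h\ge0$, so that $K^i_0=C_ib^i$. We have $E[x_{t+h}x_t']=\sum_r\Phi^rb_{h+r}$, and $D(L)$ is invertible. Hence $K\mapsto(b^i)_i$ is a bijection onto the bounded arrays for which $\sum_iC_ib^i$ is symmetric. The matrices $K^i_0$ are therefore arbitrary subject to having a symmetric sum. This proves (i).

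Under (5), $b^i=G^iC_i'$, where

$$G^i_{hh'}=\operatorname{Cov}(E_tu_{i,t+h},E_tu_{i,t+h'})=\sum_{r\ge0}N^i_{h+r,h'+r}.\tag{A.1}$$

The map $N^i\mapsto G^i$ is a linear bijection of the symmetric matrices of size $H+1$.

Write the given functional as $\sum_i\langle\omega^i,b^i\rangle$ with summable coefficients. If it vanishes on $\mathcal N_H(\gamma)$ for every $H$, then each $\omega^iC_i$ is skew-symmetric. Multiplying $\omega^iC_i=-C_i'(\omega^i)'$ by a finitely supported right inverse of $C_i$ gives $\omega^i=C_i'A^i$ for some $A^i$. Since $C_i'A^iC_i$ is skew-symmetric, so is $A^i$. The functional is therefore $m_A(\gamma,\cdot)$.

It remains to replace "every $H$" by one $H_1$. The value of the functional at each elementary symmetric $N$ is a rational function of $\gamma$ and of the finitely many parameters of the functional. Its denominator is a product of powers of $\det(I-P\otimes P)$ and $\det(I-\tilde\Phi\otimes P)$, which never vanish. By Hilbert's basis theorem, finitely many of the numerators generate the same ideal as all of them. ∎

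### A.3 The Jacobian

Let $J(\gamma,K)$ be the derivative in $\gamma$ of the symmetry equations. Each direction $\delta\Gamma$ gives a *column* of $J$, namely the linear functional $A\mapsto\delta m_A$ on $\mathcal A$. Ranks may be computed over $\mathbb C$.

Write the spectral decompositions as

$$\Phi=\sum_k\lambda_kp_kq_k',\qquad P=\sum_m\mu_mf_m\ell_m'.$$

The matrix $\Gamma(\lambda_k)$ has left null vector $q_k$ and right null vector $v_k=D(\lambda_k)^{-1}p_k$. The matrix $\Gamma(1/\mu_m)$ has right null vector $f_m$. Call its left null vector $r_m$. Say that $\gamma$ is *regular* if:

- the $2n$ numbers $\lambda_k,\mu_m$ are distinct and nonzero;
- all entries and all $2\times2$ minors of $(q_{ki})$ are nonzero;
- no $r_m$ has a zero entry.

Regularity fails only within a proper algebraic subset, and regular structures are cyclic.

For regular $\gamma$, a basis of directions is $\delta\Gamma=e_j\kappa(z)$, $j=1,\dots,n$, where $\kappa$ runs through the $3n$ rows

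$$\mathsf Y_i:\ e_i'\Gamma(z),\qquad \mathsf F_m:\ \frac{q_m'\Gamma(z)}{1-\lambda_m/z}=q_m'D(z),\qquad \mathsf B_m:\ \frac{r_m'\Gamma(z)}{1-\mu_mz}.$$

These rows contain only the powers $z^{-1},1,z$. They are independent, as one sees from the poles of $\kappa\Gamma^{-1}$. The directions $\mathsf Y_i$ with $j=i$ are the row rescalings. They have zero columns and are omitted.

Put $A^i_{kl}=p_k'A^ip_l$.

**Lemma A.2** *Let $\gamma$ be regular and let $K$ range over the complexification of $\mathcal N_{3n-1}(\gamma)$. There are linear functions $g^i_{kl}=g^i_{lk}$, $\sigma_{mli}$, $\tau_{mi}$ of $K$, which can be prescribed freely, such that column $j$ of each group is as follows:*

$$
\begin{aligned}
\mathsf Y_i:&\quad\sum_{k,l}g^i_{kl}\,q_{kj}q_{li}(A^j_{kl}-A^i_{kl}),\\
\mathsf F_m:&\quad q_{mj}\sum_{l,i}\sigma_{mli}(A^j_{ml}-A^i_{ml})+\text{terms linear in }g,\\
\mathsf B_m:&\quad\sum_{k,l,i}\frac{\tau_{mi}\,q_{kj}q_{li}(A^j_{kl}-A^i_{kl})}{(1-\lambda_k\mu_m)(\mu_m-\lambda_l)}+\text{terms linear in }g.
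\end{aligned}
$$

*Proof.* By linearity we may suppose that $K$ is generated by actual shocks (5). For a nearby structure, form $\tilde\xi^i$ from the same data and put $\tilde x^i_t=E_t\tilde\xi^i_t$, using the true information. Then $\tilde x=\sum_i\tilde x^i$, and skew-symmetry gives

$$m_A(\tilde\gamma,K)=\sum_{i<j}E[(\tilde x^j_t)'(A^j-A^i)\tilde x^i_t].$$

Differentiate at $\gamma$. The change in $\Phi$ contributes to each $\delta x^j$ a function of $s^j$ alone, which is uncorrelated with $x^i$ for $i\ne j$. In the direction $e_j\kappa$ we therefore obtain

$$\delta m_A=\sum_{i,k,l}q_{kj}q_{li}(A^j_{kl}-A^i_{kl})\operatorname{Cov}\big(Z(\lambda_k),U_i(\lambda_l)\big).\tag{A.2}$$

Here covariances are bilinear, and

$$U_i(a)=\sum_{h\ge0}a^hE_tu_{i,t+h},\qquad Z(a)=\sum_{h\ge0}a^hE_t[\kappa(L)y_{t+h}].$$

Write $\kappa(z)=\kappa_{-1}z^{-1}+\kappa_0+\kappa_1z$ and $X(a)=\sum_ha^hE_tx_{t+h}$. Substituting $y_t=Py_{t-1}+D_0^{-1}x_t$ gives

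$$Z(a)=\kappa(a)D(a)^{-1}X(a)-a^{-1}\kappa_{-1}D_0^{-1}x_t+\sum_m\frac{\mu_m\,\kappa(1/\mu_m)f_m}{1-a\mu_m}\,\ell_m'y_{t-1}.$$

Let $G^i(a,b)=\sum G^i_{hh'}a^hb^{h'}=\operatorname{Cov}(U_i(a),U_i(b))$. From (2) and (A.1),

$$q_m'x_t=\sum_iq_{mi}U_i(\lambda_m),\qquad q_m'X(a)=\sum_iq_{mi}\frac{aU_i(a)-\lambda_mU_i(\lambda_m)}{a-\lambda_m},$$

$$\operatorname{Cov}\big(\ell_m'y_{t-1},U_i(\lambda_l)\big)=\sum_s(\ell_m'D_0^{-1}p_s)\,q_{si}\,\frac{G^i(\lambda_s,\mu_m)-G^i(\lambda_s,\lambda_l)}{\mu_m-\lambda_l}.$$

At $a=\lambda_m$ the first quotient is read as a derivative.

Set $g^i_{kl}=G^i(\lambda_k,\lambda_l)$. Up to terms linear in $g$, the covariance in (A.2) equals

$$[\kappa(\lambda_k)v_k]\,\lambda_kq_{ki}\,\partial_1G^i(\lambda_k,\lambda_l)+\sum_m\frac{\mu_m\,[\kappa(1/\mu_m)f_m]\sum_s(\ell_m'D_0^{-1}p_s)q_{si}G^i(\lambda_s,\mu_m)}{(1-\lambda_k\mu_m)(\mu_m-\lambda_l)}.$$

For $\mathsf F_m$, the only nonzero square bracket is $\kappa(\lambda_m)v_m=1$. For $\mathsf B_m$, it is $\kappa(1/\mu_m)f_m$, which is nonzero because the root is simple. For $\mathsf Y_i$, we have $Z=U_i$ directly. This gives the three formulas.

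Finally, the values at the $\lambda_k$, the derivatives at the $\lambda_k$ and the values at the $\mu_m$ are $3n$ independent functionals on polynomials of degree at most $3n-1$. In this basis $G^i$ is an arbitrary symmetric bilinear form. So $g$, $\sigma$ and $\tau$ are free. ∎

### A.4 The Rank Calculation

Let $A_{kl}=(A^1_{kl},\dots,A^n_{kl})'$, viewed in $\mathbb C^n/\mathbb C\mathbf 1$. Then $\mathcal A$ is the direct sum of one copy of $\mathbb C^n/\mathbb C\mathbf 1$ for each edge $\{k,l\}$ of the complete graph on $\{1,\dots,n\}$. The *functionals of an edge* are the maps $A\mapsto\alpha'A_{kl}$ with $\mathbf 1'\alpha=0$. They form a space of dimension $n-1$.

Define three spaces of directions:

- $T_0$ contains all directions.
- $T_1$ contains those with $q_k'\delta\Gamma(\lambda_k)v_k=0$ for all $k$. These fix the $\lambda_k$ to first order.
- $T_2$ contains those with $\delta\Gamma(\lambda_k)v_k=0$ for all $k$. These also fix the lines $\mathbb Cv_k$.

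The groups $\mathsf Y$ and $\mathsf B$ span $T_2$. To obtain $T_1$, add the combinations $\sum_j\varepsilon_je_jq_m'D(z)$ with $\sum_j\varepsilon_jq_{mj}=0$. Let $\mathcal E_s\subset\mathcal A$ be the common kernel of the columns from $T_s$.

**Lemma A.3** *For almost every $\gamma$ there is a homogeneous polynomial in the entries of $J(\gamma,K)$, not identically zero on $\mathcal N_{3n-1}(\gamma)$, such that the following holds at every $K\in V_\gamma$ where it is nonzero. If $n\le7$, then $J$ has rank $c$. If $n\ge8$, then $J$ has rank $d$ and, for every $k$:*

*(a) some $A\in\mathcal E_0$ has $A_{kl}\ne0$ for some $l$;*

*(b) for some $l$, the map $A\mapsto A_{kl}$ is onto when restricted to $\mathcal E_1$;*

*(c) the map $A\mapsto(A_{kl})_{l\ne k}$ is onto when restricted to $\mathcal E_2$.*

*Proof.* Each assertion follows from the nonvanishing of a minor. For (a), (b) and (c), it suffices that the basis columns from $T_0$, $T_1$ and $T_2$ remain independent after adjoining, respectively:

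- one functional of an edge at $k$;
- all functionals of one edge at $k$;
- all functionals of all edges at $k$.

We may treat the minors separately and multiply them. By relabeling, one value of $k$ suffices in each case.

Let $\sigma$ and $\tau$ tend to infinity and rescale the columns. This shows that we may drop the terms linear in $g$ from $\mathsf F$ and $\mathsf B$. For fixed $\Phi$, the remaining entries are rational in $\mu$. It is then enough to find one complex $\mu$, stable or not, at which the minor is nonzero after denominators are cleared. The minor is then nonzero for almost every $P$.

Each group can be *assigned* an edge, as follows.

**Group $\mathsf Y_i$.** Choose any edge $\{k,l\}$ and let $g^i$ be its indicator. Column $j$ becomes

$$(q_{kj}q_{li}-q_{lj}q_{ki})(A^j_{kl}-A^i_{kl}).$$

These $n-1$ columns span the functionals of the edge.

**Group $\mathsf F_m$.** Choose an edge $\{m,l_0\}$ and any functional $\alpha'A_{ml_1}$ of another edge at $m$. Take $\sigma_{ml_0\cdot}=e_1$, $\sigma_{ml_1\cdot}=-\alpha$, and the other entries zero. Column $j$, divided by $q_{mj}$, is

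$$A^j_{ml_0}-A^1_{ml_0}+\alpha'A_{ml_1}.$$

The group spans the functionals of the assigned edge and one *extra* functional, $\alpha'A_{ml_1}$. Its part in $T_1$ spans just the functionals of the assigned edge.

**Group $\mathsf B_m$.** Choose any vertex $k$, the *host*, and an edge $\{k,l_0\}$. Multiply the columns by $1-\lambda_k\mu_m$, and set $\mu_m=1/\lambda_k$ and $\tau_{m\cdot}=p_{l_0}$. Since $q_l'p_{l_0}=\delta_{ll_0}$, column $j$ becomes a nonzero multiple of

$$\frac{A^j_{kl_0}}{1-\lambda_k\lambda_{l_0}}-\sum_{l\ne k}\frac{(p_{l_0}\circ q_l)'A_{kl}}{1-\lambda_k\lambda_l}.$$

The group spans the functionals of the assigned edge and the extra functional

$$\sum_{l\ne k,l_0}\frac{(p_{l_0}\circ q_l)'A_{kl}}{1-\lambda_k\lambda_l}.\tag{A.3}$$

Extras with the same host and different $l_0$ are independent on any unassigned edge $\{k,l\}$ at that host. This is because $q_l$ has no zero entry and the $p_{l_0}$ are independent.

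*The case $n\le7$.* Assign $\{m,m+1\}$ to $\mathsf F_m$, $\{m,m+2\}$ to $\mathsf B_m$, and $\{m,m+3\}$ to $\mathsf Y_m$. Indices are taken modulo $n$, loops are ignored, and $\alpha=0$. Every edge is covered, so the rank is $c$.

*The case $n\ge8$: rank, (a) and (b).* Put $\nu=\lfloor n/2\rfloor$ and make the following choices.

1. Reserve the edges $\{m,m+\nu\}$ for $1\le m\le\lceil n/2\rceil$. They touch every vertex, and vertices 1 and 2 each touch exactly one.
2. Assign the cycle edge $\{m,m+1\}$, modulo $n$, to $\mathsf F_m$.
3. Let vertex 1 host $\lceil n/2\rceil$ of the groups $\mathsf B$, and vertex 2 the rest, on distinct unused edges. This is possible because each host has $n-4\ge\lceil n/2\rceil$ edges left, and the edge $\{1,2\}$ is already used.
4. Assign $n$ further edges to the groups $\mathsf Y$. This is possible because $\binom n2\ge3n+\lceil n/2\rceil$ for $n\ge8$.

The assigned edges are distinct. So the columns are independent if the extras are independent on the reserved edges. There, the extras (A.3) are supported on $\{1,1+\nu\}$ and $\{2,2+\nu\}$, and they are independent.

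Place the extra of $\mathsf F_m$ on a reserved edge at $m$. Each reserved edge then carries at most $\lceil n/2\rceil+2\le n-1$ extras. Hence the vectors $\alpha$ can be chosen to preserve independence, and the rank is $d$.

The edge $\{3,3+\nu\}$ carries at most two extras, all from $\mathsf F$. One more of its functionals can be adjoined, which proves (a). The extras from $\mathsf F$ are absent in $T_1$, which proves (b).

*The case $n\ge8$: (c).* Only $\mathsf Y$ and $\mathsf B$ are present. Reserve $\{1,3\}$ and $\{2,3\}$. Host the groups $\mathsf B$ at vertices 1 and 2 as before, on edges leading to $\{4,\dots,n-1\}$. Assign to the groups $\mathsf Y$ distinct edges within $\{3,\dots,n-1\}$, which is possible because $\binom{n-3}{2}\ge n$.

The extras are independent on the two reserved edges, and no edge at vertex $n$ has been assigned or reserved. All functionals of the edges at vertex $n$ can therefore be adjoined. ∎

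### A.5 From Rank to Uniqueness

I use the following facts about semialgebraic sets (Bochnak, Coste, and Roy, 1998). They are closed under projection and are finite unions of smooth manifolds. Within a semialgebraic manifold, a semialgebraic subset either has interior points or is null and nowhere dense. A semialgebraic surjection onto such a manifold has a section that is smooth on a dense open set.

The comparison of tangent spaces below is borrowed from uniqueness proofs for secant varieties (Chiantini and Ciliberto, 2002).

**Lemma A.4** *Let $n\ge8$. For almost every $\gamma$ and almost every $K\in V_\gamma\cap\mathcal F$, each cyclic $\tilde\gamma$ with $K\in V_{\tilde\gamma}$ is equivalent to $\gamma$.*

*Proof.* By Lemma A.1(i) and (F), the set

$$\mathcal I=\{(\gamma,K):\gamma\text{ cyclic},\ K\in V_\gamma\cap\mathcal F\}$$

is a semialgebraic vector bundle. Let $\pi(\gamma,K)=K$. Call a point *good* if $\gamma$ is regular and the conclusions of Lemma A.3 hold. By (F) and Fubini's theorem, the points that are not good form a null semialgebraic set. At good points $\pi$ is an immersion, because $J$ has rank $d$.

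Suppose that the lemma fails. Then on some open set $O$ of good points there is a smooth map

$$\psi(\gamma,K)=(\tilde\gamma,K)\in\mathcal I,$$

with $\tilde\gamma$ not equivalent to $\gamma$. Since $\pi\circ\psi=\pi$, the map $\psi$ is an immersion between manifolds of equal dimension. It is thus a local diffeomorphism, and after shrinking $O$ its values are good as well.

Tangent vectors to $\mathcal I$ satisfy $\delta m_A+m_A(\gamma,\delta K)=0$ for all $A$. Consider those whose $\gamma$-component lies in $T_s$. The annihilator of their image under $d\pi$ is

$$\{m_A(\gamma,\cdot):A\in\mathcal E_s\}.\tag{A.4}$$

For $s=0$, this space is the same for $\gamma$ and $\tilde\gamma$, because $\pi\circ\psi=\pi$. By (F), functionals that agree on $\mathcal F$ agree everywhere.

To use this, write $m_A$ in the frequency domain. Twice $m_A$ is the entrywise integral of a kernel $\Omega_A$ against the spectral measure of $y$. Substituting (3) and symmetrizing under $\Omega(z)\mapsto\Omega(1/z)'$ gives

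$$\Omega_A(z)=\Gamma(z)'\,w(z)\,\Gamma(1/z),\qquad w_{ij}(z)=\sum_{k,l}\frac{q_{ki}q_{lj}(A^i_{kl}-A^j_{kl})}{(1-\lambda_k/z)(1-\lambda_lz)}.\tag{A.5}$$

The functional determines its symmetrized kernel. Note that $w$ has zero diagonal. Since $q_k'\Gamma(\lambda_k)=0$,

$$\operatorname*{Res}_{z=\lambda_k}\Omega_A=\lambda_k\sum_{l\ne k}\frac{\big[\Gamma(\lambda_k)'(q_k\circ A_{kl})\big]\big[q_l'\Gamma(1/\lambda_k)\big]}{1-\lambda_k\lambda_l}.\tag{A.6}$$

By regularity, the rows $q_l'\Gamma(1/\lambda_k)$ are independent. Also, $\alpha\mapsto\Gamma(\lambda_k)'(q_k\circ\alpha)$ is an isomorphism from $\mathbb C^n/\mathbb C\mathbf 1$ onto the hyperplane $\{v:v'v_k=0\}$.

*Step 1: the roots agree.* By (a) and (A.6), the poles in $0<|z|<1$ of the kernels from $\mathcal E_0$ are exactly the $\lambda_k$. So $\Phi$ and $\tilde\Phi$ have the same eigenvalues throughout $O$. It follows that $d\psi$ preserves the tangent vectors along which the eigenvalues are constant. Hence the spaces (A.4) agree for $s=1$.

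*Step 2: the null vectors agree.* By (b), the columns of the residues (A.6) from $\mathcal E_1$ span $\{v:v'v_k=0\}$. So $\tilde v_k$ is proportional to $v_k$ throughout $O$. By the same reasoning as in Step 1, the spaces (A.4) agree for $s=2$.

*Step 3: the equations agree.* Put $M=\tilde\Gamma\Gamma^{-1}$ and $R=M^{-1}$. The residue of $\Gamma^{-1}$ at $\lambda_k$ is a multiple of $v_kq_k'$. By Step 2, $M$ is therefore finite at $\lambda_k$, and so is $R$ by symmetry. Both are finite at $1/\lambda_k$ by regularity.

Take $A\in\mathcal E_2$. The kernel $\Omega_A$ also has a representation (A.5) under $\tilde\gamma$, so $R(z)'w(z)R(1/z)$ has zero diagonal. Fix $i$ and $k$, and put

$$a=R(\lambda_k)e_i,\qquad b=R(1/\lambda_k)e_i.$$

Take the residue of the $i$-th diagonal entry at $\lambda_k$. By (c), the vectors $A_{kl}$, $l\ne k$, are arbitrary. Hence

$$(q_l'b)\,(a\circ q_k)=(q_k'a)\,(b\circ q_l)\qquad\text{for all }l\ne k.\tag{A.7}$$

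The row $q_k'R(\lambda_k)$ is a nonzero left null vector of $\tilde\Gamma(\lambda_k)$. It therefore has no zero entry, and $q_k'a\ne0$. So the vectors $b\circ q_l$, $l\ne k$, are all proportional. Since the $2\times2$ minors of $(q_{li})$ are nonzero, $b$ has exactly one nonzero entry. By (A.7), so does $a$.

Thus $R$ and $M$ are scaled permutation matrices at each of the $2n$ points $\lambda_k^{\pm1}$.

The matrices $\Gamma_{-1}$ and $\Gamma_1$ are invertible, so $M$ is finite at $0$ and $\infty$. Its only possible poles are simple ones at the $1/\mu_m$. Each entry of $M(z)\det(I-Pz)$ is therefore a polynomial of degree at most $n$.

Fix a row of $M$. One of its entries is nonzero at no more than two of the $2n$ points. That entry has at least $2n-2>n$ zeros, so it vanishes identically. The residue of the row at $1/\mu_m$ is a multiple of $r_m'$, which has no zero entry, so this residue is zero. The row has no poles and is constant.

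Hence $M$ is a constant scaled permutation matrix, and $\tilde\gamma$ is equivalent to $\gamma$. This is a contradiction. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

Take a regular $\gamma$ outside the null sets of Lemmas A.3 and A.4. Let $\bar h=4(c+d+n)$ and $H_0=\max(H_1,3n-1)$. The autocovariances $K(N)$ lie in $V_\gamma$ and are affine in $N$, and the linear part has image $\mathcal N_H(\gamma)$.

The polynomial of Lemma A.3, evaluated at $K(N)$, has a nonzero top-degree part in $N$. So the rank assertions hold for almost every $N$.

*Part (i), cyclic rivals.* Partition the cyclic structures not equivalent to $\gamma$ into finitely many smooth manifolds, on each of which

$$k=\dim\big((W_{\tilde\gamma}+W_\gamma)/W_\gamma\big)$$

is constant. Cover each manifold by countably many open pieces $\mathcal Z$ on which fixed tuples $A_1,\dots,A_k$ give a basis of this quotient. Put $\mathbf m=(m_{A_1},\dots,m_{A_k})$. For $K\in V_\gamma$ and $\tilde\gamma\in\mathcal Z$, the condition $K\in V_{\tilde\gamma}$ is equivalent to $\mathbf m(\tilde\gamma,K)=0$. Lemma A.4 excludes $k=0$.

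By Lemma A.1(ii), the affine map $N\mapsto\mathbf m(\tilde\gamma,K(N))$ has rank $k$. By Sard's theorem, for almost every $N$ each zero of $\mathbf m(\cdot,K(N))$ on $\mathcal Z$ has a surjective derivative.

Suppose that such a zero $\tilde\gamma$ exists. By (F), some $K^*\in V_\gamma\cap\mathcal F$ gives the same value and derivative at $\tilde\gamma$. The implicit function theorem then gives a zero in $\mathcal Z$ for every $K\in V_\gamma\cap\mathcal F$ near $K^*$. This contradicts Lemma A.4.

*Part (i), noncyclic rivals.* Suppose that a noncyclic $\tilde\gamma$ rationalizes $K$. There are an index $i$ and a unit vector $v$ with $v'\tilde\Phi^he_i=0$ for all $h$. By (2), $v'\tilde x_t$ is then independent of the rival's $i$-th signal process. Therefore

$$E[\tilde\zeta_{i,t+h}\,v'\tilde x_t]=0,\qquad h=2,6,\dots,\bar h-2.\tag{A.8}$$

For any $(\tilde\gamma,i,v)$, these are $c+d+n$ nonzero functionals of $K$. They involve disjoint sets of positive lags and are thus independent. By Lemma A.1(ii), they have rank at least $d+n$ on $\mathcal N_H(\gamma)$.

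The pairs $(\tilde\gamma,v)$ form a manifold of dimension $d+n-1$. So the solutions $(\tilde\gamma,v,N)$ of (A.8) lie in countably many manifolds of dimension less than that of the space of $N$. Their projection onto that space is null.

*Part (ii).* Here $J$ has rank $c$. Near $\gamma$, the symmetry equations therefore define a manifold of dimension $d-c$. It remains to check positivity.

The transfer function from $\epsilon^i_r$ to $x^i$ is $\sum_{h=0}^rz^h\Phi^{r-h}e_i$. For $r=0,\dots,n-1$ these vectors span $\mathbb C^n$ at every $z$, by cyclicity. Since $N^i$ is positive definite, $x^i$ has a positive definite spectral density.

Because $K$ is summable, (4) shows that $K^i$ depends continuously on the structure in the $\ell^1$ norm. Its Fourier series therefore remains positive definite at all nearby solutions of the symmetry equations. By Theorem 1, these solutions are exactly the nearby structures that rationalize $K$. ∎

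For Corollary 1, each $\hat K_h$ converges almost surely to $K_h$, and $\|\hat K_h\|\le\operatorname{tr}\hat K_0$. On a compact set of structures, $\Phi^h$ decays geometrically at a uniform rate. So $S(\cdot,\hat K)$ converges uniformly to the continuous function $S(\cdot,K)$, all of whose zeros on that set are equivalent to $\gamma$. ∎

### A.7 Proof of Theorem 3

By independence, $\mathcal V$ is the sum of the forecast error variances of the $a'y^i_{t+h}$.

Agents know the history of $x^i$, which gives $\mathcal V\le\overline{\mathcal V}$. By (2), $E_t\eta^i_{t+1}=0$. Hence $E_ta'y^i_{t+h}$ is orthogonal to $\eta^i_{t+1},\dots,\eta^i_{t+h}$. The forecast error thus has the same projection on these variables as $a'y^i_{t+h}$ does, which gives $\mathcal V\ge\underline{\mathcal V}$.

The Gaussian construction in Section A.1 attains $\overline{\mathcal V}$. To attain the lower bound, start from that construction and write $\hat x^i=\bar x^i+\check x^i$, where $\bar x^i_t$ is the projection on the entire process $\eta^i$. The process $\eta^i$ is white noise and is orthogonal to earlier values of $\hat x^i$. So $\bar x^i_t$ depends only on $\eta^i_s$ for $s\le t$, and $\check x^i$ is independent of $\eta^i$.

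Add the entire future of $\check x^i$ to the $i$-th signal. Information at $t$ is now generated by the processes $\check x^i$ and the histories of the $\eta^i$. We still have $E_t\eta^i_{t+1}=0$, so (1) holds with $u_{it}=E_t\,e_i'(\hat x^i_t-\Phi\hat x^i_{t+1})$. The forecast error of $a'y^i_{t+h}$ is now exactly its projection on $\eta^i_{t+1},\dots,\eta^i_{t+h}$. This attains $\underline{\mathcal V}$.

Finally, for $\vartheta\in[0,1]$, add independent copies of the two constructions with weights $\sqrt\vartheta$ and $\sqrt{1-\vartheta}$, and let agents observe both sets of signals. The result has autocovariances $K$ and forecast error variance $\vartheta\,\underline{\mathcal V}+(1-\vartheta)\overline{\mathcal V}$. ∎
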